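# A Three-Bank Proof that Forgiving a Debt Can Pay Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of banks connected by debts and credit default swaps (CDSs), without default costs. Papp and Wattenhofer showed that a bank in such a network can profit from cancelling an incoming debt or from donating to another bank, and that any prescribed fraction of a debt can be the best one to keep. Their proofs pass the effect of the action through two chained CDSs in a system of five banks.

We obtain all three results from a one-line payoff formula in a system with three banks, two debts and one CDS. For cancelling a debt under proportional payments, we prove that none of these three numbers can be lowered within the model. We also give three-bank proofs of their positive results on investing funds and changing priorities, and a short proof that solutions exist in their model with priorities.

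## 1 Introduction

Banks are tied to each other by contracts whose value depends on who is able to pay. A debt loses value when its debtor fails, while a credit default swap (CDS) creates a new obligation when a third bank fails. When both kinds of contract are present, a bank may gain from an action that looks like a plain loss.

The main result of Papp and Wattenhofer [10, Theorems 2–4] makes this precise. There is a system with a unique solution in which a bank $v$ can cancel a debt owed to it, such that the new system again has a unique solution, and $v$ is strictly better off. A donation can have the same effect, and the best action may be to cancel only a prescribed part of the debt.

Their construction has three stages. Helping the debtor $u$ reduces the payment on a first CDS. This drives the holder of that CDS into default. The default then triggers a second CDS, which pays $v$. Two further banks fund the swaps. For partial cancellation, one composes the resulting rational functions and verifies an inequality between them.

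Our observation is that the two CDSs only serve to reverse a sign twice. A bank that has *sold* a CDS on $u$ already gains from the recovery of $u$. If we let $v$ be this seller, then the intermediate default, one CDS and both funding banks disappear. Only one recovery rate has to be computed, and the payoff of $v$ is

$$q_v=(2+t)\cdot\min\Big\{1,\frac{e}{1+t}\Big\},$$

where $e$ is the cash of $u$ and $t$ is the debt of $u$ to $v$. All three theorems can be read off this formula. The proof is in Section 5.1 and needs only the definitions of Section 3. Section 5.2 shows that, under proportional payments, no system with fewer banks, debts or CDSs allows a profitable cancellation.

We also shorten the supporting results of [10]. Section 4 proves their existence theorem for payments with priorities. Section 5.3 replaces their five- and six-bank examples on investments and priorities by a single system of three banks. We do not revisit their two impossibility results, whose proofs already take a few lines, or their two-player games.

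## 2 Related Work

Clearing in networks of debts goes back to Eisenberg and Noe [4]. The model with CDSs is due to Schuldenzucker, Seuken and Battiston [11], and priorities were added to it in [10]. The proofs in [10] are the only earlier ones we know for the main theorems in this model. Our system resembles the introductory example in [10, Figure 1]. The essential change is that the CDS points in the opposite direction.

The economic idea behind our proof is not new. It is well known that a seller of protection may want to rescue the reference firm. Levine [8] describes this incentive, and Danis and Gamba [2] analyze it in a model of corporate restructuring. Our contribution is to show that it yields the theorems of [10] in full, with a smallest possible system.

Forgiveness and donations have also been studied without CDSs. Kanellopoulos, Kyropoulou and Zhou [7] consider games in which cancelling a debt can pay because it avoids default costs, which our model does not have. Without default costs, Hoefer, Huth and Wilhelmi [5] show that a single donation or claims trade cannot strictly improve the assets of both parties. The first step of our lower bound is a statement of the same kind, and we prove it directly.

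The existence of a solution is shown in [11] with Kakutani's theorem, and [10] sketches how that proof extends to priorities. Work on the complexity of clearing, such as [3, 6], obtains a continuous update function from additional non-degeneracy assumptions. We avoid these assumptions with a device familiar from Nash's use of Brouwer's theorem [9], adding the current value to the numerator and $1$ to the denominator.

## 3 Financial system model

We use the model of [10, 11]. A system has a finite set $V$ of banks, and each bank $v$ owns *external assets* $e_v\ge 0$. The *recovery rate* $r_v\in[0,1]$ is the fraction of its obligations that $v$ pays. If $r_v<1$, then $v$ is *in default*.

### 3.1 Contracts

Each contract has a debtor, a creditor and a positive weight. A *debt* of weight $c$ carries the liability $c$. A *CDS* of weight $c$ also names a *reference entity* $y$, and carries the liability $c\,(1-r_y)$. We say that its debtor has *sold* a CDS *on* $y$.

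As in [10], all systems are required to satisfy two assumptions.

- **(A1)** The banks named in a contract are pairwise distinct.
- **(A2)** Every reference entity owes at least one debt.

### 3.2 Solutions and payoffs

Fix $r\in[0,1]^V$, and let $l_v$ be the total liability on the outgoing contracts of $v$. Under *proportional payments*, which we assume unless priorities are mentioned, $v$ pays an $r_v$ fraction of each liability. The *assets* $a_v$ consist of $e_v$ and all payments to $v$.

The vector $r$ is a *solution* if every bank $v$ satisfies

$$r_v=1\ \text{ if } a_v\ge l_v,\qquad r_v=a_v/l_v\ \text{ otherwise.}$$

The *payoff* of $v$ is $q_v=\max\{a_v-l_v,0\}$. In a solution, $v$ pays $r_vl_v=\min\{a_v,l_v\}$ in total, so $q_v$ equals its assets minus its outgoing payments.

## 4 Clearing with priorities

In the model with priorities, the contracts are divided into finitely many ordered classes. Bank $v$ spends the amount $r_vl_v$ on one class after another, proportionally within each class.

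Formally, consider a contract of $v$ with liability $\lambda$. Let $L$ be the total liability of $v$ in the class of this contract, and $H$ its total liability in higher classes. The payment on the contract is

$$\frac{\lambda}{L}\cdot\min\big\{L,\ \max\{0,\ r_vl_v-H\}\big\},$$

or $0$ if $L=0$. Assets and solutions are defined as before. The rule in [10] has $a_v$ in place of $r_vl_v$. This gives the same payments in a solution, because there $r_vl_v=\min\{a_v,l_v\}$, and $H+L\le l_v$.

**Theorem 1** ([10, Theorem 1]). *Under (A1) and (A2), a system with priorities always admits a solution.*

**Proof.** Liabilities are continuous in $r$. So is each payment: this is clear where $L>0$, and where $L=0$ it holds because the payment always lies in $[0,L]$. Hence

$$g_v(r)=\min\Big\{1,\ \frac{a_v(r)+r_v}{l_v(r)+1}\Big\}$$

defines a continuous map from $[0,1]^V$ to itself. By Brouwer's theorem, every such map has a fixed point $r$.

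If $r_v=1$ at this point, then $a_v\ge l_v$. If $r_v<1$, then $a_v=r_vl_v$. Thus every bank with $l_v>0$ satisfies the solution condition.

Now reset $r_v$ to $1$ for all banks with $l_v=0$. By (A2), none of them is a reference entity, so no liability changes. No product $r_vl_v$ changes either, so all payments stay the same. The resulting vector is a solution. ∎

Assumption (A2) cannot simply be dropped here; see the example in [1, Section 2.1].

## 5 Influencing a system of three banks

We now turn to the actions of a single bank $v$. Priorities are only used in Section 5.3.

### 5.1 Forgiving a debt and donating funds

**Theorem 2** ([10, Theorem 2]). *A bank can gain from cancelling a debt owed to it.*

Formally, there are a system $S$ and a debt with creditor $v$ such that $S$ and the system $S'$ without this debt each have exactly one solution, and the payoffs in these solutions satisfy $q'_v>q_v$.

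**Proof.** For $e,t\ge0$, let $S(e,t)$ be the following system, where $t=0$ means that the debt to $v$ is absent. It satisfies (A1) and (A2).

| Bank | External assets | Outgoing contracts |
|---|---|---|
| $u$ | $e$ | debt of weight $t$ to $v$; debt of weight $1$ to $w$ |
| $v$ | $2$ | CDS of weight $2$ on $u$, sold to $w$ |
| $w$ | $0$ | none |

For every $r$, the external assets of $v$ and $w$ cover their liabilities, while $a_u=e$ and $l_u=1+t$. So there is exactly one solution. It has $r_v=r_w=1$ and

$$r_u=\min\Big\{1,\frac{e}{1+t}\Big\},\qquad q_v=2+t\,r_u-2(1-r_u)=(2+t)\,r_u. \tag{1}$$

Cancelling the debt to $v$ turns $S(1,1)$ into $S(1,0)$, and raises $q_v$ from $\frac32$ to $2$. ∎

The same formula covers donations.

**Theorem 3** ([10, Theorem 3]). *A donation to another bank can earn the donor more than it costs.*

Formally, there are a system, banks $u\ne v$ and an amount $x>0$ such that the solution is unique both before and after $e_u$ is raised by $x$, and $q'_v>q_v+x$.

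**Proof.** Donating $x=1$ turns $S(1,1)$ into $S(2,1)$. By (1), this raises $q_v$ from $\frac32$ to $3$. ∎

It also covers partial cancellation, which requires the longest computation among these results in [10].

**Theorem 4** ([10, Theorem 4]). *For every $\gamma_0\in[0,1]$, there is a system with a debt owed to $v$ such that, among all reductions of this debt, keeping exactly a $\gamma_0$ fraction is the unique best choice for $v$.*

**Proof.** Let $e=1+\gamma_0$ and start from $S(e,1)$. Keeping a fraction $t\in[0,1]$ of the debt gives $S(e,t)$, which has a unique solution. For $t\le\gamma_0$, formula (1) gives $q_v=2+t$, which is strictly increasing. For $t\ge\gamma_0$, it gives $q_v=e+\frac{e}{1+t}$, which is strictly decreasing. ∎

This completes the proof of the main result.

In the example of [10] for Theorem 2, the acting bank happens to have no liabilities or external assets. The theorem does not require this, but one CDS is still enough to achieve it. In $S(1,t)$, remove the external assets and the CDS of $v$. Add a bank $z$ with $e_z=2$ that owes $2$ to $v$ and has sold $w$ a CDS of weight $4$ on $u$. For $t=1$, the only solution has $r_u=r_z=\frac12$ and $q_v=\frac32$. For $t=0$, it has $r_u=r_z=1$ and $q_v=2$.

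### 5.2 Ruling out smaller systems

The proofs above do not depend on this subsection. Its purpose is to show that nothing more can be removed from the construction.

**Theorem 5.** *Under proportional payments, a profitable cancellation requires at least three banks, two debts and one CDS.*

Formally, let $S'$ arise from $S$ by deleting a debt owed to $v$, where both systems satisfy (A1) and (A2). If $q'_v>q_v$ for some solutions $r$ of $S$ and $r'$ of $S'$, then $S$ has at least this many banks, debts and CDSs.

**Proof.** Suppose first that $S$ has no CDS, and let

$$C=\{v\}\cup\{y\in V: r'_y>r_y\}.$$

Since $q'_v>0$, we have $r'_v=1$. Thus $r'\ge r$ on $C$, and $r'\le r$ outside $C$.

The total payoff of $C$ equals its external assets, plus the payments entering $C$, minus the payments leaving $C$. When we pass from $r$ to $r'$, no entering payment increases. No leaving payment decreases, since the deleted debt has its creditor in $C$ and is therefore not one of the leaving contracts. Hence

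$$q'_v\ \le\ \sum_{y\in C}q'_y\ \le\ \sum_{y\in C}q_y\ =\ q_v,$$

where the last step holds because every $y\in C\setminus\{v\}$ has $r_y<1$, and so $q_y=0$. This contradicts $q'_v>q_v$.

So $S$ contains a CDS, and by (A1) it has at least three banks. This CDS is also present in $S'$, so $S'$ contains a debt by (A2). Together with the deleted one, $S$ has at least two debts. ∎

### 5.3 Investing funds and changing priorities

Letting $v$ sell the CDS also simplifies the remaining single-bank constructions of [10].

**Theorem 6** ([10, Theorems 6, 8 and 9]). *Each of the following occurs in a system with three banks, two debts and one CDS.*

1. *There are exactly two solutions, one with $q_v=0$ and one with $q_v>0$. After raising $e_v$ by any $x>0$, only the second remains, and it has $q'_v>x$.*
2. *The solution is unique before and after $v$ changes its outgoing priorities, and the change strictly increases $r_v$.*
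3. *There are exactly two solutions, one with $q_v=0$ and one with $q_v>0$. After $v$ changes its outgoing priorities, only the second remains.*

**Proof.** Let $T(e)$ be the following system, with all contracts initially in the lower of two classes.

| Bank | External assets | Outgoing contracts |
|---|---|---|
| $u$ | $0$ | debt of weight $3$ to $w$ |
| $v$ | $e$ | debt of weight $3$ to $u$; CDS of weight $9$ on $u$, sold to $w$ |
| $w$ | $0$ | none |

The conditions for $w$ and $u$ say that $r_w=1$ and $r_u=r_v$. Call the latter value $s$, so that $a_v=e$ and $l_v=12-9s$. Then $s=1$ gives a solution exactly if $e\ge3$, with $q_v=e-3$. A value $s\in[0,1)$ gives a solution, with $q_v=0$, exactly if $s(12-9s)=e$, that is,

$$(3s-2)^2=4-e. \tag{2}$$

If $v$ moves its debt to the higher class, then it pays $\min\{e,3\}$ to $u$. The system then has the unique solution

$$r_u=\min\Big\{1,\frac e3\Big\},\qquad r_v=\min\Big\{1,\frac{e}{12-9r_u}\Big\},\qquad r_w=1. \tag{3}$$

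In $T(4)$, the solutions are $s=\frac23$ and $s=1$, with payoffs $0$ and $1$. In $T(4+x)$, equation (2) has no real root, so only $s=1$ remains, with payoff $1+x$. This proves the first claim.

Changing priorities in $T(4)$ also leaves only the all-ones solution, by (3). This proves the third claim.

For $e=\frac74$, the roots of (2) are $\frac16$ and $\frac76$, so the only solution has $r_v=\frac16$. After the change of priorities, (3) gives $r_u=\frac7{12}$ and $r_v=\frac7{27}>\frac16$. This proves the second claim. ∎
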